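# The Exact Detection Limit of the Constrained Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained covariance (COCO) is the operator norm of a kernel cross-covariance operator. We determine how small it can be and still be detected from $n$ observations. Let the two kernels be bounded by 1, let $a,b$ be the Hilbert–Schmidt norms of the marginal covariance operators, and assume $nab/\log^2n\to\infty$. Kernels and marginals may vary with $n$, and nothing else is assumed about the joint distribution. If both covariance operators have diverging effective rank, the best worst-case power at level $\alpha$ against $\mathrm{COCO}^2\ge\theta ab/n$ converges to
$$\Phi\Big(\sqrt{-\tfrac12\log(1-\theta^2)}-z_\alpha\Big)\quad\text{for }\theta<1,\qquad\text{and to }1\quad\text{for }\theta\ge1 .$$
Permutation tests built from alternating cycles in the two Gram matrices come arbitrarily close to this limit, without knowing the marginals. The shortest cycle gives an HSIC test, whose loss in efficiency is unbounded as the error probabilities decrease. If either effective rank stays bounded, $ab/n$ is still the right scale, but no fixed $\theta$ allows both errors to vanish.

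---

## 1 Introduction

Kernel measures of dependence can be chosen to vanish only at independence. A finite sample, however, reveals dependence only when the measure is large enough. Gretton et al. [6] studied this question for the constrained covariance,
$$\mathrm{COCO}(P)=\sup_{\|f\|_{\mathcal F}\le1,\ \|g\|_{\mathcal G}\le1}\mathrm{cov}(f(\mathsf x),g(\mathsf y)),\tag{1.1}$$
where $\mathcal F,\mathcal G$ are reproducing kernel Hilbert spaces (RKHSs). They showed that a COCO above a large multiple of $n^{-1/2}$ is detectable, and that some dependence escapes every test. In this paper we locate the boundary between these two statements. Under the growth conditions given in the abstract, reliable detection becomes possible exactly at
$$n\,\mathrm{COCO}^2=\|C_x\|_{\rm HS}\,\|C_y\|_{\rm HS},\tag{1.2}$$
where $C_x,C_y$ are the marginal covariance operators. The constant is 1, whatever the kernels and marginals.

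Earlier optimality results fall mainly into two groups. The first treats smooth densities separated from independence in $L_2$. It goes back to Ingster [9], and now gives optimal rates for permutation tests and for the Hilbert–Schmidt independence criterion (HSIC) of [5]; see [1, 3, 11, 17]. The second treats Gaussian or spiked linear models in high dimension. There the minimax rate is known [16], as are the limiting power of HSIC [7] and sharp detection thresholds for two correlated views [4, 13]. Our power function has the same form as the envelope for Gaussian spiked covariances found in [15]. The contribution here is to show that it governs the nonparametric problem, where the worst case is taken over *every* joint distribution with the given marginals. These distributions need not have densities, and their cross-covariance need not have low rank.

Section 3 states the main results and describes the tests. We obtain the minimax power for any finite list of lower bounds on the singular values of the cross-covariance, and also for a lower bound on HSIC. The tests use cycle statistics, an idea taken from random graphs and spiked matrices [2, 10, 13, 14] and from spectrum estimation [12]. Higher spectral moments of the kernel cross-covariance are also considered in [18]. An arbitrary joint distribution can inflate the variance of a cycle statistic without bound. We show that whenever this happens, a second test based on the squared kernels detects the dependence.

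In Section 4 we construct dependent distributions on which no test does better. Section 5 gives the matching power guarantees. It also shows that, when $nab$ and the effective ranks grow polynomially, a search over polylogarithmically many kernels leaves the threshold (1.2) unchanged. By comparison, the guarantees for aggregated HSIC tests in [1, 17] lose an iterated logarithm.

## 2 Definitions and Background

All objects may depend on the sample size $n$, and limits are taken as $n\to\infty$. Let $k,l$ be measurable positive definite kernels on $\mathcal X,\mathcal Y$, with separable RKHSs $\mathcal F,\mathcal G$, and with $k(x,x)\le1$ and $l(y,y)\le1$. Let $\mu,\nu$ be the marginal distributions. We write $\|\cdot\|$ for Hilbert and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

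The centred features $\varphi_0(x)=k(x,\cdot)-\mathbf Ek(\mathsf x,\cdot)$ and $\psi_0(y)=l(y,\cdot)-\mathbf El(\mathsf y,\cdot)$ have norm at most 2. The operators $C_x=\mathbf E\,\varphi_0\otimes\varphi_0$ and $C_y=\mathbf E\,\psi_0\otimes\psi_0$ have trace at most 1, and we assume they are nonzero. Put
$$a=\|C_x\|,\quad b=\|C_y\|,\quad N=nab,\quad r_x=\frac{a^2}{\|C_x\|_{\rm op}^2},\quad r_y=\frac{b^2}{\|C_y\|_{\rm op}^2}.$$
We call $r_x,r_y$ the effective ranks. Our two conditions involve only the kernels and marginals:
$$\textbf{(A)}\quad N/\log^2n\to\infty,\qquad\qquad\textbf{(B)}\quad r_x\to\infty\ \text{ and }\ r_y\to\infty .$$
Condition (A) always holds for fixed kernels and marginals. Condition (B) requires something to vary with $n$, such as a bandwidth or a dimension.

**Definition 1 (Classes of alternatives).** A *coupling* is a distribution $P$ with marginals $\mu,\nu$. Let $s_1\ge s_2\ge\dots$ be the singular values of $C_P=\mathbf E_P\,\varphi_0(\mathsf x)\otimes\psi_0(\mathsf y)$, so that $\mathrm{COCO}(P)=s_1$ and $\mathrm{HSIC}(P)=\sum_js_j^2$. With $t_j(P)=ns_j^2/(ab)$, define the sets of couplings
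$$\mathcal A(\theta_1,\dots,\theta_r)=\{P:t_j(P)\ge\theta_j\text{ for }j\le r\},\qquad\mathcal H(\theta)=\Big\{P:\sum_jt_j(P)\ge\theta\Big\}.$$
In particular, $\mathcal A(\theta)$ consists of all couplings with $\mathrm{COCO}^2\ge\theta ab/n$.

**Definition 2 (Minimax power).** An *$\alpha$-test* is a possibly randomised test, based on $n$ independent observations, that rejects with probability at most $\alpha$ under every product distribution. For a class $\mathcal Q$ of couplings, $\beta_n(\mathcal Q)$ is the supremum over $\alpha$-tests of the infimum over $\mathcal Q$ of the rejection probability.

We next collect two tools. Let $\varphi(x),\psi(y)$ be any Hilbert-valued features, not necessarily centred, whose norms are bounded by an absolute constant. Define
$$M_{p,q}=\mathbf E\,\varphi(\mathsf x)^{\otimes p}\otimes\psi(\mathsf y)^{\otimes q},\qquad A=M_{2,0},\quad B=M_{0,2},\quad C=M_{1,1},\quad D=M_{2,2}-A\otimes B .$$
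If $(\mathsf x',\mathsf y')$ is an independent copy of $(\mathsf x,\mathsf y)$, then $\|M_{p,q}\|^2=\mathbf E\langle\varphi(\mathsf x),\varphi(\mathsf x')\rangle^p\langle\psi(\mathsf y),\psi(\mathsf y')\rangle^q$. Hence, for fixed $p,q$,
$$\|M_{p,q}\|=\begin{cases}O(1)&\text{always},\\O(\|A\|)&\text{if }p\ge2,\\O(\|B\|)&\text{if }q\ge2,\\O(\|M_{2,2}\|)&\text{if }p,q\ge2.\end{cases}\tag{2.1}$$

A *network* is a finite multigraph without loops, with a tensor at each node that has one leg for each incident edge. Its value is obtained by contracting along all edges.

**Lemma 3 (Network bound).** *The absolute value of a network is at most the product of the norms of its tensors.*

*Proof.* Merge two nodes, contracting all edges between them. This is a product of two Hilbert–Schmidt operators, so the new norm is at most the product of the old ones. No loop is created. Repeat until one node remains. □

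**Lemma 4 (Variance of a quadratic statistic).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. bounded random vectors, with $v=\mathbf E\xi$ and $\Sigma=\mathbf E\,\xi\otimes\xi$. Then $S=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$ satisfies*
$$\mathbf ES=n(n-1)\|v\|^2,\qquad\mathrm{var}\,S\le4n^3\|v\|^2\|\Sigma\|+2n^2\|\Sigma\|^2 .$$

*Proof.* At most $4n^3$ pairs of summands share exactly one index, and each has covariance at most $\langle v,\Sigma v\rangle$. At most $2n^2$ pairs share both indices, and each has covariance at most $\|\Sigma\|^2$. □

## 3 A Cycle Test for Independence

We begin with the main results. Their upper bounds on power are proved in Section 4, and their lower bounds in Section 5. The level $\alpha\in(0,1)$ is fixed, except in Section 5.2.

**Theorem 5 (Exact minimax power).** *Assume (A) and (B), and fix $\theta_1\ge\dots\ge\theta_r>0$. Put*
$$\delta_m=\frac1{\sqrt{2m}}\sum_{j=1}^r\theta_j^m,\qquad\sigma^2=\sum_{m\ge1}\delta_m^2=\begin{cases}-\frac12\sum_{i,j}\log(1-\theta_i\theta_j),&\theta_1<1,\\\infty,&\theta_1\ge1.\end{cases}\tag{3.1}$$
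*Then*
$$\beta_n(\mathcal A(\theta_1,\dots,\theta_r))\to\Phi(\sigma-z_\alpha).$$
*Moreover, $\beta_n(\mathcal H(\theta))\to\Phi(\theta/\sqrt2-z_\alpha)$ for each fixed $\theta>0$.*

The case $r=1$ is the formula in the abstract. Thus COCO has a sharp detection threshold, whereas HSIC has none. The next result includes fixed kernels.

**Theorem 6 (Arbitrary effective ranks).** *Assume (A), and fix $\theta>0$.*

1. *If $\theta<1$, then $\limsup\beta_n(\mathcal A(\theta))\le\alpha+\sqrt{\alpha\,((1-\theta^2)^{-1/2}-1)}$.*
2. *If $\theta\ge1$, then $\liminf\beta_n(\mathcal A(\theta))\ge1-56/(\alpha\theta)$.*
3. *If $\min(r_x,r_y)\le R$ for a constant $R$, then $\limsup\beta_n(\mathcal A(\theta))\le\sqrt\alpha\,e^{\theta^2R/4}$.*

Letting $\alpha$ decrease, and applying part 3 along subsequences, gives a complete criterion. Under (A), both errors can be made to vanish against $\mathcal A(\theta)$ **if and only if** (B) holds and $\theta\ge1$.

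For instance, take the Gaussian kernel $\exp(-\|x-x'\|^2/2\gamma^2)$ on $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$, with $\gamma\to0$ and fixed bounded marginal densities $p_x,p_y$. Then $a^2\sim(\pi\gamma^2)^{d_x/2}\|p_x\|_2^2$ and $\|C_x\|_{\rm op}=O(\gamma^{d_x})$, so (B) holds. Write $d=d_x+d_y$. If $n\gamma^{d/2}/\log^2n\to\infty$, the threshold is
$$\mathrm{COCO}^2\sim(\pi\gamma^2)^{d/4}\,\|p_x\|_2\|p_y\|_2/n .$$
As a second example, take an $I\times J$ table with uniform marginals and the kernels $\mathbb I_{x=x'}$, $\mathbb I_{y=y'}$. Here $t_1(P)=n\rho^2/\sqrt{(I-1)(J-1)}$, where $\rho$ is the maximal correlation. Theorem 5 applies when $I,J\to\infty$ and $n/(\sqrt{IJ}\log^2n)\to\infty$.

We now describe the statistics. Given features $\varphi,\psi$, let $K_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle$ and $L_{ij}=\langle\psi(y_i),\psi(y_j)\rangle$. Define
$$S_m=\sum_{i_1,\dots,i_{2m}\text{ distinct}}K_{i_1i_2}L_{i_2i_3}K_{i_3i_4}\cdots L_{i_{2m}i_1},\qquad T_m=\frac{S_m}{\sqrt{2m}\,N^m}.\tag{3.2}$$
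Each summand has mean $\mathrm{tr}(CC^*)^m$, so for centred features $S_1$ is an unnormalised HSIC statistic. Direct evaluation of $S_m$ takes $O(mn^{2m})$ operations. With the diagonals of $K,L$ set to zero, the second statistic is simply
$$S_2=\mathrm{tr}(KLKL)-2\sum_i(KL)_{ii}^2+\sum_{i,j}K_{ij}^2L_{ij}^2 .$$
A superscript $\pi$ indicates that the $y_i$ have been rearranged by a uniform random permutation $\pi$. Finally, put
$$u_m=\Big(\frac n{ab}\Big)^m\mathrm{tr}(CC^*)^m,\qquad\omega=1+\sqrt n\,(\|\mathbf E\varphi\|+\|\mathbf E\psi\|).$$
Call the features *diffuse* if $\|A\|\sim a$, $\|B\|\sim b$, $\|A\|_{\rm op}=o(a)$ and $\|B\|_{\rm op}=o(b)$. The following two limit laws are proved in Appendices A.1 and A.2.

**Lemma 7 (Sampling distribution).** *Suppose that $N\to\infty$, the features are diffuse, $\|D\|=o(ab)$ and $u_1=O(1)$. Then any fixed finite collection of the variables $T_m-u_m/\sqrt{2m}$ converges in law to independent standard normal variables.*

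**Lemma 8 (Permutation distribution).** *Suppose that $N\to\infty$, $\|A\|=O(a)$, $\|B\|=O(b)$ and $\omega^2=o(\sqrt N)$. Then, for any sequence of couplings,*
$$\mathbf E(T_1^\pi)^2=\|A\|^2\|B\|^2/(ab)^2+o(1).$$
*If the features are also diffuse, then for each fixed unit vector $(c_1,\dots,c_{m_0})$, the distribution function of $\sum_mc_mT_m^\pi$ given the data converges uniformly to $\Phi$ in probability.*

The condition on $D$ in Lemma 7 is a real restriction. Let $\mathsf x=(\mathsf u,\mathsf s)$ and $\mathsf y=(\mathsf u,\mathsf t)$, where $\mathsf u$ is uniform on $d$ points and $\mathsf s,\mathsf t$ are independent signs. Use the kernel $\mathbb I_{u=u'}ss'$ on both sides. Then $C_P=0$, but $\mathrm{var}\,T_1\sim d$. The remedy comes from observing that $D$ is itself a cross-covariance, namely that of $\varphi\otimes\varphi$ and $\psi\otimes\psi$.

**Definition 9 (Cycle tests).** Set aside a pilot sample of $\lceil n/\log n\rceil$ observations. Let $\varphi(x)$ be $k(x,\cdot)$ minus its pilot average, and let $\tilde\varphi$ be $\varphi\otimes\varphi$ minus its pilot average. Define $\psi,\tilde\psi$ likewise. From the remaining $n'$ observations compute the following upper-tail permutation p-values:

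- $p_m$, for $S_m$ with the features $\varphi,\psi$;
- $\tilde p$, for $S_1$ with the features $\tilde\varphi,\tilde\psi$;
- $p_\delta$, for $\sum_{m\le m_0}\delta_mS_m/(\sqrt{2m}\,(n'\hat a\hat b)^m)$, given weights $\delta=(\delta_1,\dots,\delta_{m_0})$.

Here $\hat a^2$ and $\hat b^2$ are the averages of $K_{ij}^2$ and $L_{ij}^2$ over $i\ne j$, and we set $p_\delta=1$ if $\hat a\hat b=0$.

The test $\Delta^*$ rejects if $\tilde p\le\alpha/2$, or if $p_m\le\alpha/(2m(m+1))$ for some $m\le\log n$. For $0<\eta<\alpha/2$, the test $\Delta_{\delta,\eta}$ rejects if $p_\delta\le\alpha-2\eta$ or $\min(p_1,\tilde p)\le\eta$.

Both are $\alpha$-tests at every sample size for which they are defined, by conditioning on the pilot and taking a union bound. Neither uses $\mu$ or $\nu$. When analysing them we condition on the pilot, and apply (3.2) and the lemmas with $n'\sim n$ in place of $n$.

**Lemma 10 (Centring, and the squared-kernel test).** *Assume (A), and put $e_n=N^{1/4}(\log n)^{1/2}$. With probability tending to one, uniformly over couplings, the pilot satisfies*
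$$n\big(\|\mathbf E\varphi\|^2+\|\mathbf E\psi\|^2+\|\mathbf E\tilde\varphi\|^2+\|\mathbf E\tilde\psi\|^2\big)\le e_n=o(\sqrt N).\tag{3.3}$$
*Along any sequence of couplings and pilots satisfying (3.3):*

1. *$\|A-C_x\|$, $\|B-C_y\|$ and $\|C-C_P\|$ are at most $e_n/n$, which is $o(ab/\sqrt N)=o(\sqrt{ab/n})$. In particular, (B) implies that the features are diffuse.*
2. *$\hat a/a\to1$ and $\hat b/b\to1$ in probability.*
3. *If $\|D\|\ge abN^{-1/4}$, then $\tilde p=O_P(1/N)$.*

*Proof.* Let $\hat A$ be the pilot average of $\varphi\otimes\varphi$. It equals the pilot average of $\varphi_0\otimes\varphi_0$ minus $\mathbf E\varphi\otimes\mathbf E\varphi$. Also
$$A=C_x+\mathbf E\varphi\otimes\mathbf E\varphi,\qquad C=C_P+\mathbf E\varphi\otimes\mathbf E\psi,\qquad\mathbf E\tilde\varphi=A-\hat A .$$
A pilot average of bounded i.i.d. vectors has mean squared error $O(\log n/n)$. The left side of (3.3) therefore has mean $O(\log n)=o(e_n)$. Markov's inequality gives (3.3), and the displayed identities give part 1.

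For part 2, apply Lemma 4 to $\xi=\varphi\otimes\varphi$. By (2.1) we have $\|\Sigma\|=O(a)$, so $\hat a^2$ has relative variance $O(1/(na))\to0$.

For part 3, note that $\|\hat A\|^2=O(a^2+e_n/n)=O(a)$, and that, as positive operators,
$$\tilde\varphi\otimes\tilde\varphi\preceq2(\varphi\otimes\varphi)^{\otimes2}+2\hat A^{\otimes2}.$$
The same holds for $\tilde\psi$. Tensor products and the Hilbert–Schmidt norm are monotone on positive operators, so (2.1) gives
$$\|\mathbf E\tilde\varphi^{\otimes2}\|=O(a),\qquad\|\mathbf E\tilde\psi^{\otimes2}\|=O(b),\qquad\|\mathbf E(\tilde\varphi\otimes\tilde\psi)^{\otimes2}\|=O(\|D\|+ab).$$
Moreover, $\mathbf E\,\tilde\varphi\otimes\tilde\psi=D+\mathbf E\tilde\varphi\otimes\mathbf E\tilde\psi$ has norm $(1+o(1))\|D\|$. By Lemma 4, the statistic $\tilde S_1$ for these features has mean $(1+o(1))n^2\|D\|^2$ and relative variance $O(N^{-1/2})$. It thus exceeds $N^{3/2}/2$ with probability tending to one. Lemma 8 gives $\mathbf E(\tilde S_1^\pi)^2=O(N^2)$, and Markov's inequality completes the proof. □

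## 4 Limitations of Independence Tests

### 4.1 General independence tests

The bounds in this section hold even for tests that know $\mu,\nu$ and control their level only at $P_0=\mu\otimes\nu$. The hard example in [6] perturbs a density by a product of two eigenfunctions. We use random combinations of eigenfunctions, in the manner of the random-sign priors of minimax testing. Write $\mathbf E_0$ for expectation under $P_0^n$.

**Lemma 11 (Least favourable couplings).** *Assume (A), and fix $1>\theta_1\ge\dots\ge\theta_r>0$. If $r>1$, assume (B) as well. For large $n$ there is a finitely supported prior on couplings with the following properties.*

1. *Uniformly on its support, $\|dP/dP_0-1\|_\infty\to0$ and $t_j(P)\to\theta_j$ for $j\le r$. Also $t_j(P)=0$ for $j>r$.*
2. *The likelihood ratio $\Lambda_n$ of the mixture of the $P^n$ to $P_0^n$ satisfies $\limsup\mathbf E_0\Lambda_n^2\le e^{\sigma^2}$.*

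*Proof.* Let $(\lambda_i,\mathbf e_i)$ be the eigenpairs of $C_x$ in decreasing order. Retain finitely many, with $\sum\lambda_i^2\ge(1-1/n)a^2$. The functions $\varphi_i=\langle\varphi_0,\mathbf e_i\rangle$, $i\ge1$, are centred and orthogonal in $L_2(\mu)$. They satisfy $\|\varphi_i\|_2^2=\lambda_i$ and $\sum_i\varphi_i(x)^2\le4$. With independent uniform signs $\epsilon_{ji}$, set
$$f_j=\sum_i\epsilon_{ji}\varphi_i,\qquad v_j=\int f_j\varphi_0\,d\mu=\sum_i\epsilon_{ji}\lambda_i\mathbf e_i\qquad(j\le r).$$
Define $g_j,w_j$ on $\mathcal Y$ in the same way, with new signs.

Let $\bar f_j$ be $f_j$ clipped at $\pm\sqrt{40\log n}$ and then centred, and define $\bar g_j$ likewise. For each $x$, Hoeffding's inequality gives $\Pr(|f_j(x)|>s)\le2e^{-s^2/8}$. Hence $\mathbf E\|f_j-\bar f_j\|_2^2\le16n^{-5}$. In addition, $\|v_j\|\sim a$, and $\mathbf E\langle v_i,v_j\rangle^2\le a^4/r_x$ for $i\ne j$.

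It follows that, for some $\eta_n\to0$, the following event $E$ has probability tending to one: all clipping errors are at most $n^{-2}$ in $L_2$, and the Gram matrices of $(v_j/a)$ and $(w_j/b)$ are within $\eta_n$ of the identity in operator norm. Put
$$h=\sum_j\sqrt{\theta_j/N}\,f_j(x)g_j(y),\qquad\bar h=\sum_j\sqrt{\theta_j/N}\,\bar f_j(x)\bar g_j(y).$$
By (A), $\|\bar h\|_\infty=O(\log n/\sqrt N)\to0$. Thus $dP=(1+\bar h)\,dP_0$ defines a coupling. Our prior is its law given $E$.

On $E$ we have $\|h-\bar h\|_2=O(n^{-2})$. The operator $C_P$ has rank at most $r$, and
$$\sqrt{\frac n{ab}}\,C_P=\sum_j\sqrt{\theta_j}\;\frac{v_j}a\otimes\frac{w_j}b+o(1)$$
in Hilbert–Schmidt norm. This proves part 1.

For part 2, let primes denote an independent copy of the signs. Then
$$\mathbf E_0\Lambda_n^2=\mathbf E\big[(1+\langle\bar h,\bar h'\rangle)^n\,\big|\,E\cap E'\big]\le(1+o(1))\,\mathbf E\big[e^{n\langle h,h'\rangle}\,\big|\,E'\big].$$
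The exponent equals $\sum_{i,j}\sqrt{\theta_i\theta_j}\,U_{ij}V_{ij}$, where $U_{ij}=\langle f_i,f_j'\rangle/a$ and $V_{ij}=\langle g_i,g_j'\rangle/b$.

Fix the primed signs in $E'$. The matrices $U,V$ are then independent, and $U_{ij}$ is the inner product of the sign vector $\epsilon_i$ with $v_j'/a$. Since $\cosh s\le e^{s^2/2}$, every $r\times r$ matrix $Q$ satisfies
$$\mathbf Ee^{\langle Q,U\rangle}\le e^{(1+\eta_n)\|Q\|^2/2}.$$
The same bound holds for $V$. Apply it first to $V$. Next linearise the resulting squares using $e^{s^2/2}=\mathbf Ee^{sZ}$, with independent standard normal variables $Z_{ij}$, and apply it to $U$. For large $n$ this gives
$$\mathbf Ee^{n\langle h,h'\rangle}\le\mathbf E\exp\Big(\frac{(1+\eta_n)^2}2\sum_{i,j}\theta_i\theta_jZ_{ij}^2\Big)=\prod_{i,j}\big(1-(1+\eta_n)^2\theta_i\theta_j\big)^{-1/2}.$$
The right side tends to $e^{\sigma^2}$. □

We now show that the cycle statistics account for all of this second moment, following the method of [10] and [2].

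*Proof of the upper bounds in Theorem 5.* Only $\theta_1<1$ needs proof. Take the prior of Lemma 11, and form $T=(T_1,\dots,T_{m_0})$ with the features $\varphi_0,\psi_0$. For these couplings, and for any features,
$$\|D\|^2=\iint\bar h(x,y)\bar h(x',y')\langle\varphi(x),\varphi(x')\rangle^2\langle\psi(y),\psi(y')\rangle^2\,dP_0\,dP_0\le\|\bar h\|_\infty^2\|A\|^2\|B\|^2.\tag{4.1}$$
Lemma 7 therefore applies along every sequence from the support of the prior. With $\delta=(\delta_1,\dots,\delta_{m_0})$, the vector $T$ converges in law to $\mathcal N(\delta,I)$ under the mixture, and to $\mathcal N(0,I)$ under $P_0^n$.

Let $G(t)=\exp(\langle\delta,t\rangle-\|\delta\|^2/2)$, let $G_H=\min(G,H)$, and let $Z\sim\mathcal N(0,I)$. As $G_H$ is bounded and continuous,
$$\limsup\mathbf E_0(\Lambda_n-G_H(T))^2\le e^{\sigma^2}-2\,\mathbf E[G(Z)G_H(Z)]+\mathbf EG_H(Z)^2 .$$
The right side tends to $e^{\sigma^2}-e^{\|\delta\|^2}$ as $H\to\infty$, and this tends to zero as $m_0\to\infty$.

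For any $\alpha$-test $\Delta$ and any $c>0$, the average power under the prior is
$$\mathbf E_0\Lambda_n\Delta\le c\alpha+\mathbf E_0(G_H(T)-c)_++\mathbf E_0|\Lambda_n-G_H(T)| .$$
Let $n$, $H$ and $m_0$ tend to infinity in that order. The bound becomes $c\alpha+\mathbf E(e^{\sigma Z_1-\sigma^2/2}-c)_+$. At $c=e^{\sigma z_\alpha-\sigma^2/2}$ it equals $\Phi(\sigma-z_\alpha)$.

To place the prior inside $\mathcal A(\theta_1,\dots,\theta_r)$, run this argument with slightly larger $\theta_j$ and use the continuity of $\sigma$. Finally, $\mathcal H(\theta)$ contains $\mathcal A(\theta/r,\dots,\theta/r)$, with $r$ entries. For this class $\sigma^2=-\frac{r^2}2\log(1-\theta^2/r^2)$, which tends to $\theta^2/2$ as $r\to\infty$. □

*Proof of Theorem 6, parts 1 and 3.* Part 1 follows from Lemma 11 with $r=1$, since Cauchy–Schwarz gives $\mathbf E_0\Lambda_n\Delta\le\alpha+\sqrt{\alpha(\mathbf E_0\Lambda_n^2-1)}$.

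For part 3, suppose by symmetry that $r_x\le R$. Repeat the construction with
$$h=\sqrt{\theta r_x/N}\,\varphi_1(x)g_1(y),$$
clipping only $g_1$. Again $t_1(P)\to\theta$. Now $n\langle h,h'\rangle=\theta\sqrt{r_x}\,V_{11}$, so $\limsup\mathbf E_0\Lambda_n^2\le e^{\theta^2R/2}$ for every $\theta$. The average power is at most $\sqrt{\alpha\,\mathbf E_0\Lambda_n^2}$. In both parts we finish by enlarging $\theta$ slightly, as above. □

### 4.2 The HSIC test, and the sample size condition

Assume (A) and (B), and consider the couplings of Lemma 11 with $r=1$. Their construction, and part 1 of that lemma, remain valid for every $\theta>0$. By (4.1) and Lemmas 7, 8 and 10, the HSIC test $\{p_1\le\alpha\}$ has limiting power $\Phi(\theta/\sqrt2-z_\alpha)$ against them. To reach power $1-\beta>\alpha$, it needs
$$\theta=\sqrt2\,(z_\alpha+z_\beta),\qquad\text{whereas the optimum is}\qquad\theta=\sqrt{1-e^{-2(z_\alpha+z_\beta)^2}}<1 .$$
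Since $\theta$ is proportional to $n$, the ratio of these values is the asymptotic ratio of sample sizes. It is about 4.65 at $\alpha=\beta=0.05$, and it diverges as either error tends to zero.

Condition (A) cannot be weakened to a constant lower bound on $N$. The obstruction is dependence carried by a rare event, as in [6, Theorem 9]. Take a $d\times d$ table with uniform marginals, where $d\to\infty$ and $n/d\to c>1$. Give mass $1/d$ to $(1,1)$, and spread the rest uniformly over $\{2,\dots,d\}^2$. Then (B) holds, and both $N$ and $t_1(P)$ tend to $c$.

Under both $P$ and $P_0$, the symbol 1 is absent from the sample with probability at least $e^{-2c}-o(1)$. Given its absence, the two laws coincide, so the two errors cannot both vanish. We do not know whether $N\to\infty$ alone suffices in Theorem 5.

## 5 Bounds

We give two sets of guarantees. The first completes the proofs of Theorems 5 and 6. The second lets the level tend to zero, which permits a search over kernels.

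### 5.1 Power at a fixed level

**Theorem 12 (Power of the cycle tests).** *Assume (A). In each statement below, power means the lower limit as $n\to\infty$ of the worst-case power over the class.*

1. *Under (B), with the weights (3.1), $\Delta_{\delta,\eta}$ has power at least $\Phi(\|\delta\|-z_{\alpha-2\eta})$ on $\mathcal A(\theta_1,\dots,\theta_r)$. With $m_0=1$ and $\delta_1=1$, it has power at least $\Phi(\theta/\sqrt2-z_{\alpha-2\eta})$ on $\mathcal H(\theta)$.*
2. *Under (B), the single test $\Delta^*$ has power 1 on $\mathcal A(\theta)$ for every $\theta>1$.*
3. *With or without (B), $\Delta^*$ has power at least $1-56/(\alpha\theta)$ on $\mathcal A(\theta)$ for $\theta\ge1$.*

*Proof.* It suffices to bound the conditional power along an arbitrary sequence of couplings from the class, with pilots satisfying (3.3). We may pass to subsequences. If $\|D\|\ge abN^{-1/4}$, then $\tilde p\to0$ in probability by Lemma 10, and both tests reject. We may thus assume $\|D\|=o(ab)$. Lemmas 4 and 8 then give
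$$\mathbf ET_1\sim u_1/\sqrt2,\qquad\mathrm{var}\,T_1\le(1+o(1))(1+2u_1),\qquad\mathbf E(T_1^\pi)^2\to1.\tag{5.1}$$
If $u_1\to\infty$, it follows that $p_1\to0$ in probability, and again both tests reject.

In the remaining case $u_1$ is bounded. Since $u_m\le u_1^m$, we may assume that each $u_m$ has a finite limit $\bar u_m$. By part 1 of Lemma 10, $\bar u_m\ge\sum_j\theta_j^m$ on $\mathcal A(\theta_1,\dots,\theta_r)$, and $\bar u_1\ge\theta$ on $\mathcal H(\theta)$.

For part 1, divide the statistic defining $p_\delta$ by $\|\delta\|$. By Lemmas 7 and 10, it is asymptotically normal with variance 1 and mean
$$\frac1{\|\delta\|}\sum_{m\le m_0}\frac{\delta_m\bar u_m}{\sqrt{2m}} .$$
This mean is at least $\|\delta\|$ for the first class, and at least $\theta/\sqrt2$ for the second. The estimates $\hat a,\hat b$ are unchanged by permutation, so Lemma 8 shows that the critical value tends to $z_{\alpha-2\eta}$.

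For part 2, the same argument applied to $p_m$ gives power at least
$$\Phi\big(\theta^m/\sqrt{2m}-z_{\alpha/(2m(m+1))}\big)$$
for each fixed $m$. This tends to 1 as $m\to\infty$.

For part 3, write $u=\bar u_1\ge\theta\ge1$ and use (5.1). The probability that $T_1<u/\sqrt8$ is at most $8(1+2u)/u^2+o(1)$. The permutation probability of $\{T_1^\pi\ge u/\sqrt8\}$ has mean at most $8/u^2+o(1)$, so it exceeds $\alpha/4$ with probability at most $32/(\alpha u^2)+o(1)$. Outside these two events $\Delta^*$ rejects, and their probabilities sum to at most $56/(\alpha\theta)+o(1)$. □

Letting $m_0\to\infty$ and $\eta\to0$ in part 1 completes the proof of Theorem 5, including the critical case $\theta_1=1$. Part 3 completes the proof of Theorem 6.

### 5.2 Small levels and the choice of kernel

Above the threshold, the mean of $T_m$ grows exponentially in $m$. A smaller level can therefore be paid for with longer cycles, at no cost in sample size.

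**Theorem 13 (The threshold persists at small levels).** *Fix $c>0$ and $\theta>1$. Suppose that $\min(N,r_x,r_y)\ge n^c$ and $\log(1/\alpha_n)=o(\sqrt{\log n})$. Then the power of $\Delta^*$ at level $\alpha_n$ tends to 1, uniformly on $\mathcal A(\theta)$.*

*Proof.* The test is monotone in its level, so we may replace $\alpha_n$ by $\min(\alpha_n,1/\log n)$ and assume $\alpha_n\to0$. Argue along subsequences as before. If $\|D\|\ge abN^{-1/4}$, then $\tilde p=O_P(1/N)=o_P(\alpha_n)$. Otherwise (5.1) holds, and if $u_1\ge1/\alpha_n$ it gives $p_1=O_P(\alpha_n^2)$.

In the remaining case, fix $\theta'\in(1,\theta)$ and take $m=\lceil\log(1/\alpha_n)/\log\theta'\rceil$. For large $n$ we have $u_m\ge(\theta')^m\ge1/\alpha_n$, and $\mathbf ES_m/N^m\sim u_m$. We use the second moment bounds (A.1) of Appendix A.3. By Lemma 10, the quantity $\varepsilon$ there is $O(n^{-c/5})$. Its multipliers are at most $\exp(O(\log^2(1/\alpha_n)))=n^{o(1)}$.

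Both bounds in (A.1) are therefore $O(m)$. It follows that $S_m/N^m\ge1/(2\alpha_n)$ with probability tending to one, and that $p_m=O_P(m\alpha_n^2)=o_P(\alpha_n/m^2)$. □

Suppose now that $J$ pairs of kernels are available, with $\log J=o(\sqrt{\log n})$. Run $\Delta^*$ on each pair at level $\alpha/J$, and reject if any run rejects. This is an $\alpha$-test. Its power tends to 1 whenever one of the pairs satisfies the growth condition of Theorem 13 and has $\mathrm{COCO}^2\ge\theta ab/n$ for a fixed $\theta>1$. By Theorem 5, knowing that pair in advance would not lower the threshold.

## A Proofs

### A.1 The sampling distribution

We prove Lemma 7 by the method of moments. Expand the expectation of a fixed product $\prod_tS_{m_t}/N^{m_t}$. Each factor is represented by a cycle of length $2m_t$, whose edges are labelled alternately $K$ and $L$. Partition the vertices of these cycles according to which sample indices coincide. No class contains two vertices of the same cycle.

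A partition with $c$ classes arises from $(1+o(1))n^c$ choices of indices. By independence, its contribution is $1+o(1)$ times the value of a network in which a class of size $p$ carries the tensor $nN^{-p/2}M_{p,p}$. This network has no loops. Write $\bar A=A/a$, $\bar B=B/b$ and $\bar C=\sqrt{n/(ab)}\,C$. By (2.1) and $\|D\|=o(ab)$,
$$nN^{-p/2}M_{p,p}=\begin{cases}\bar C,&p=1,\\\bar A\otimes\bar B+o(1),&p=2,\\O(N^{1-p/2}),&p\ge3,\end{cases}$$
where the error terms are measured in norm. All these tensors are bounded, since $\|\bar C\|^2=u_1$. By Lemma 3, we may discard partitions with a class of size at least three. We may also put $\bar A\otimes\bar B$ at every matched pair of vertices.

Split each such node into an $\bar A$ node and a $\bar B$ node. Every node now has degree two, so the value is a product of traces along closed paths. If a path has at least three nodes and includes $\bar A$ or $\bar B$, its trace is $o(1)$. To see this, bound that factor in operator norm and all the others in Hilbert–Schmidt norm.

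In a non-negligible term, each $\bar A$ node therefore lies on a path of length two. The other node on that path has two $K$-edges, so it is also an $\bar A$ node. The same holds for $\bar B$. Consequently, whenever two vertices are matched, so are their $K$-neighbours, and so are their $L$-neighbours. Each cycle is thus either entirely unmatched, or matched to one other cycle by an isomorphism that preserves the labels.

An unmatched cycle of length $2m$ contributes $\mathrm{tr}(\bar C\bar C^*)^m=u_m$. Two cycles of length $2m$ admit exactly $2m$ such isomorphisms, and each contributes $(\|\bar A\|\|\bar B\|)^{2m}\to1$. By Wick's formula, the joint moments of the $S_m/N^m$ differ by $o(1)$ from those of independent $\mathcal N(u_m,2m)$ variables. Passing to subsequences along which the $u_m$ converge proves the lemma. □

### A.2 The permutation distribution

We prove Lemma 8 by computing joint moments for two independent permutations, as in [8]. The statistics are symmetric in the observed pairs. We may therefore use two arrangements $(x_{\tau(i)},y_{\pi(i)})_i$ and $(x_{\tau'(i)},y_{\pi'(i)})_i$, with four independent uniform permutations.

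Expand a fixed product of normalised cycle sums, each evaluated on one of the arrangements. Within each arrangement, partition the vertices by their position $i$, and call the classes *sites*. Summing over positions gives a site of size $p$ the factor $(1+o(1))nN^{-p/2}$. Each site has an $x$-half and a $y$-half, with $p$ legs each. Call a half *light* if $p=1$, and *heavy* otherwise.

There are four types of half, one for each permutation. The halves of one type receive distinct, uniformly random sample indices, independently of the other types. Group the halves into *blocks* according to these indices. A given feasible grouping has probability $(1+o(1))\prod n^{1-t}$, where the product is over blocks and $t$ is the number of halves in a block.

Given the grouping, the expectation over the data is a network with one tensor $M_{p,q}$ per block. Every edge joins two distinct halves of the same type, so there are no loops and Lemma 3 applies.

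To organise the resulting bound, give weight $a$ to each heavy $x$-half, weight $b$ to each heavy $y$-half, and weight $\omega/\sqrt n$ to each light half. Consider a block with $i$ heavy $x$-halves, $j$ heavy $y$-halves and $s$ light halves. Let $\rho$ be $n^{1-i-j-s}\|M_{p,q}\|$ divided by the product of the weights in the block. Recall that $na,nb\ge N\to\infty$.

- If $i\ge1$, then (2.1) gives $\rho=O\big((na)^{1-i}(nb)^{-j}n^{-s/2}\big)$. This is $O(1)$, and it is $o(1)$ unless the block is a single half. The case $j\ge1$ is symmetric.
- If $i=j=0$ and $s=1$, then $\rho\le1$ by the definition of $\omega$.
- If $i=j=0$ and $s\ge2$, then $\rho=O(n^{1-s/2})=O(1)$.

Next, multiply the factor of each site by the weights of its two halves. Up to a factor $1+o(1)$, the result is
$$\omega^2/\sqrt N=o(1)\quad(p=1),\qquad1\quad(p=2),\qquad N^{1-p/2}=o(1)\quad(p\ge3).$$
Hence a term is negligible unless every site has size two and every block is a single half.

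The remaining terms are the networks of Appendix A.1 with $\bar A\otimes\bar B$ at every site, with no unmatched vertices, and with matchings only inside each arrangement. For $\mathbf E(S_1^\pi/N)^2$ there are two such terms, each with value $\|\bar A\|^2\|\bar B\|^2$. This proves the first assertion.

If the features are diffuse, the trace argument of Appendix A.1 shows that the $T_m$ from both arrangements converge jointly to independent standard normal variables. Let $F_n$ be the conditional distribution function in the statement. The two arrangements are independent given the data, so $\mathbf EF_n(t)\to\Phi(t)$ and $\mathbf EF_n(t)^2\to\Phi(t)^2$. Thus $F_n(t)\to\Phi(t)$ in probability. The convergence is uniform because $F_n$ is monotone and $\Phi$ is continuous. □

### A.3 Second moments of long cycles

Put
$$\varepsilon=\max\Big\{\|\bar A\|_{\rm op},\ \|\bar B\|_{\rm op},\ \big|\|\bar A\|-1\big|,\ \big|\|\bar B\|-1\big|,\ \frac{\|D\|}{ab},\ \frac{\omega^2}{\sqrt N}\Big\}.$$
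We show that, if $\varepsilon\le1$ and $8m\le n$, then for an absolute constant $c_0$,
$$\begin{aligned}\mathrm{var}(S_m/N^m)&\le2m+(c_0m)^{c_0m}(1+u_1)^{2m}\varepsilon,\\\mathbf E(S_m^\pi/N^m)^2&\le2m+(c_0m)^{c_0m}\varepsilon .\end{aligned}\tag{A.1}$$

Use the preceding expansions with two cycles. Classes and sites now have size at most two. Only one arrangement is involved, so each block has at most two halves. Every constant in (2.1) is then absolute, and the constants in any one term multiply to $e^{O(m)}$. There are $e^{O(m\log(2m))}$ terms.

In the variance, the empty matching contributes at most the squared mean, which is subtracted. In each other term, replacing $M_{2,2}$ by $A\otimes B$ changes the value by at most $e^{O(m)}(1+u_1)^{2m}\varepsilon$. After this replacement, every matching other than the $2m$ isomorphisms contains a path of length at least three through $\bar A$ or $\bar B$. Its value therefore obeys the same bound. Each isomorphism contributes at most $(1+\varepsilon)^{4m}\le1+2^{4m}\varepsilon$. This proves the first inequality.

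For the second, there are at most $4m\le n/2$ sites, so a grouping has probability at most $2^{8m}\prod n^{1-t}$. Each term discarded in Appendix A.2 contains one of the factors $\omega^2/\sqrt N$, $1/(na)$, $1/(nb)$ or $n^{-1/2}$. All of these are at most $\varepsilon$. The remaining terms are perfect matchings, which are bounded as for the variance and contain no factor $\bar C$. □
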